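# The price of scale invariance for a smooth exact penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fletcher's smooth exact penalty function does not change when the constraints are rescaled, but it can have infeasible stationary points for every value of the penalty parameter, even if the constraint Jacobian has full rank everywhere. An additional quadratic penalty removes those points and destroys the invariance. We ask whether any penalty term has both properties. For quadratic constraints we show that Fletcher's own term does, and we give an explicit scale-invariant threshold. We further show that this property characterizes his term, up to a monotone transformation, among rotation-invariant terms that use first derivatives. The quadratic case is the only exception of its kind. For polynomial constraints of degree $d\ge3$ in sufficiently many variables, every smooth scale-invariant term built from derivatives of order less than $d$ has infeasible stationary points on some problem whose Jacobian has uniformly full rank.

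## 1. Introduction

Our subject is the equality-constrained problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)=0, \tag{NP}
$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\le n$. Fletcher (1970) replaces (NP) by the unconstrained minimization of a smooth function $\phi_\sigma$. Estrin, Friedlander, Orban, and Saunders (2020) show how to do this efficiently.

Three observations in their paper suggest a conflict.

- The function $\phi_\sigma$ is unchanged when $c$ is replaced by $Dc$ with $D$ diagonal and nonsingular (their §3.4).
- For $f=0$ and $c(x)=x^3+x-2$, it has an infeasible local minimizer for every $\sigma>0$, although $c'\ge1$ (their Appendix A.1).
- Adding $\frac12\rho\|c\|^2$ with $\rho$ large removes all infeasible stationary points from any compact set on which the Jacobian has full rank (their §3.3). The sum is no longer scale invariant.

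Is the spurious minimizer a defect of Fletcher's formula, or is it the price of scale invariance? One might hope to avoid it by normalizing each constraint by its gradient, or by using curvature to estimate the distance to the feasible set.

We answer the question for polynomial constraints, in three parts.

1. For quadratic constraints there is no conflict. The guarantee obtained from the quadratic penalty already holds with $\rho=0$ (Theorem 4).
2. If $n\ge3m$, Fletcher's term is essentially the only rotation-invariant first-order term that achieves this (Theorem 6).
3. If $n\ge7m+4$ and $1\le k<d$, a scale-invariant term using $k$ derivatives can avoid infeasible stationary points for constraints of degree $d$ **if and only if $k=1$ and $d=2$** (Theorem 10).

Derivatives up to order $d$ at one point determine a polynomial of degree $d$. Beyond the quadratic case, then, a successful formula of this kind needs enough derivatives to reconstruct the entire constraint.

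### 1.1. Related work on invariant penalty functions

For $\rho=0$, Estrin et al. (2020) prove that a stationary point is feasible if $\sigma>\|A^TY_\sigma\|$, where $A=\nabla c$ and $Y_\sigma$ is the derivative of the multiplier estimate. Because $\sigma$ occurs on both sides, this condition does not provide a threshold. The later analyses of Goyens, Eftekhari, and Boumal (2024) and Curtis, Guo, and Robinson (2026) use the term $\|c\|^2$, as does the constraint dissolving function of Xiao, Liu, and Toh (2024). We know of no earlier uniqueness or impossibility theorem for scale-invariant terms.

The closest precedent is in nonlinear equations. The natural level function of affine-covariant Newton methods (Deuflhard, 2004) scales the residual by a Jacobian that changes at each iteration, and Ascher and Osborne (1987) show that the resulting method can cycle. Their example concerns one rule, whereas our results concern all smooth formulas of a given order. They are analogous in spirit to McMullen's (1987) degree barrier for iterative root finding, though the proofs are unrelated.

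The identity behind Theorem 4 is elementary. It exploits the affine Jacobian of a quadratic map, as does the usual proof of Wang's (1980) theorem on quadratic maps with invertible Jacobian. Proposition 7 uses the polynomials underlying the exponential splines of Schoenberg (1973). Lemma 9 adapts a classical fact about degenerate gradient maps, namely that they are constant along lines (Hartman and Nirenberg, 1959).

### 1.2. Outline

Section 2 defines the admissible penalty terms, and section 3 treats quadratic constraints. In section 4 we determine the differential of any successful term and deduce uniqueness. Section 5 treats higher degrees, and section 6 lists what remains open.

## 2. Scale-invariant penalty terms

Let $g=\nabla f$, and let $A=\nabla c$ be the $n\times m$ matrix of constraint gradients. The linear independence constraint qualification (LICQ) holds where $A$ has rank $m$. At such points, put

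$$
w=(A^TA)^{-1}c,\qquad v=Aw,\qquad y_0=(A^TA)^{-1}A^Tg .
$$

Thus $-v$ is the shortest step that satisfies the linearized constraints. Fletcher's function is

$$
\phi_\sigma=\phi_0+\sigma\psi,\qquad \phi_0=f-c^Ty_0,\qquad \psi=c^T(A^TA)^{-1}c=\|v\|^2 .
$$

We look for replacements for $\psi$. Let $\Pi_k^n$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $k$. Let $\mathcal J_k^n\subset\Pi_k^n$ consist of those satisfying LICQ at the origin, and let $\mathcal U_k^n=\{p\in\mathcal J_k^n:p(0)\ne0\}$. Write $j_x^kc\in\Pi_k^n$ for the Taylor polynomial of $t\mapsto c(x+t)$.

**Definition 1 (Invariant term).** An *invariant term of order* $k\ge1$ on $\mathbb R^n$ is a function $F:\mathcal J_k^n\to[0,\infty)$ such that

- **(A1)** $F$ is continuous, and twice continuously differentiable on $\mathcal U_k^n$;
- **(A2)** $F(p)=0$ if and only if $p(0)=0$;
- **(A3)** $F(Dp)=F(p)$ for every nonsingular diagonal matrix $D$.

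It assigns to a constraint $c$ the penalty $\Psi(x)=F(j_x^kc)$.

In Theorem 6 only, we also assume rotation invariance:

- **(A4)** $F(p\circ\Theta)=F(p)$ for every orthogonal matrix $\Theta$.

Both $\psi$ and the row-normalized residual $\sum_i c_i^2/\|\nabla c_i\|^2$ have order one and satisfy (A1)–(A4).

**Definition 2 (Reliable term).** A constraint $c$ is *regular* if $\inf_{x\in\mathbb R^n}\sigma_{\min}(A(x))>0$. An invariant term is *reliable in degree* $d$ if, for every regular $c\in\Pi_d^n$, the function $\Psi$ has no infeasible stationary point.

Regular constraints are a very favorable class. The slope of $\|c\|$ is bounded away from zero at infeasible points, so feasible points exist (by Ekeland's principle) and $\|c\|^2$ has no other stationary points.

Reliability is necessary for any guarantee that large $\sigma$ makes the stationary points of $\phi_0+\sigma\Psi$ feasible. Indeed, when $f=0$, those points are the stationary points of $\Psi$ for every $\sigma>0$.

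### 2.1. Notation

Norms are Euclidean or spectral. Define

$$
T(y)=\sum_i y_i\nabla^2c_i(x),\qquad g_0=g-Ay_0,\qquad H_0=\nabla^2f-T(y_0).
$$

Note that $g_0$ is orthogonal to $v$.

Let $\mathcal H_k^n\subset\Pi_k^n$ be the homogeneous polynomials of degree $k$. For $m\le r\le n$, we regard $\Pi_k^r$ as the polynomials involving only the first $r$ variables. The restriction of $F$ to $\mathcal J_k^r$ is an invariant term on $\mathbb R^r$. It inherits reliability, because $\Psi$ does not depend on variables absent from $c$. A term of order $k$ is also a term of every higher order.

The differential $dF(p)$ is a linear functional on $\Pi_k^n$. If $c(0)\neq0$, the chain rule gives

$$
\partial_a\Psi(0)=dF(j_0^kc)\,[\,j_0^k\partial_ac\,],\qquad a=1,\dots,n. \tag{2.1}
$$

The part of $c$ of degree $k+1$ affects the bracket in (2.1) but not the differential. It can therefore be used to steer the gradient.

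**Lemma 3.** If a linear functional $\ell$ does not vanish on $\mathcal H_k^r$, then $Q\mapsto(\ell(\partial_1Q),\dots,\ell(\partial_rQ))$ maps $\mathcal H_{k+1}^r$ onto $\mathbb R^r$.

*Proof.* Otherwise there is a direction $\xi\ne0$ with $\ell(\partial_\xi Q)=0$ for all $Q$. But integration along $\xi$ shows that every element of $\mathcal H_k^r$ has the form $\partial_\xi Q$. ∎

## 3. The penalty function for quadratic constraints

### 3.1. Derivatives of the penalty function

Differentiating the definitions in section 2 gives

$$
\nabla\psi=2(I-T(w))v,\qquad \nabla(c^Ty_0)=Ay_0+T(w)g_0+H_0v .
$$

Consequently,

$$
\nabla\phi_\sigma=(I-T(w))(g_0+2\sigma v)-H_0v. \tag{3.1}
$$

If $c$ is quadratic, then $A$ is affine, and

$$
(I-T(w))v=A(x-v)\,w,\qquad\text{so}\qquad \nabla\psi(x)=2A(x-v)\,w. \tag{3.2}
$$

An infeasible point can thus be stationary for $\psi$ only if its Newton step lands at a point where LICQ fails.

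### 3.2. A threshold without the quadratic penalty

**Theorem 4 (Threshold for quadratic constraints).** Let $f$ be twice continuously differentiable and let $c$ have degree at most two. Let $\mathcal S$ be a compact set such that LICQ holds at $x$ and at $x-v(x)$ for every $x\in\mathcal S$. Define

$$
K(x)=\max_{y\ne0}\frac{\|T(y)\|}{\|A(x)y\|},\qquad
\kappa(x)=\max\Big\{1,\ \max_{y\ne0}\frac{\|A(x)y\|}{\|A(x-v(x))y\|}\Big\},
$$

$$
\hat\sigma=\max_{x\in\mathcal S}\ \kappa\,\big(\|H_0\|+3K\|g_0\|\big).
$$

Then, for $\sigma\ge0$ and $x\in\mathcal S$,

$$
\kappa(x)\,\|\nabla\phi_\sigma(x)\|\ge(\sigma-\hat\sigma)\,\|v(x)\|. \tag{3.3}
$$

For $\sigma>\hat\sigma$, the stationary points of $\phi_\sigma$ in $\mathcal S$ are exactly the Karush–Kuhn–Tucker (KKT) points of (NP) in $\mathcal S$. Moreover, $\psi$ is reliable in degree two.

*Proof.* The quantities defining $\hat\sigma$ are continuous on $\mathcal S$, so $\hat\sigma$ is finite. Let $\eta=\|(I-T(w))(g_0+2\sigma v)\|$.

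If $\|T(w)\|\le\frac12$, orthogonality gives $\eta\ge\frac12\|g_0+2\sigma v\|\ge\sigma\|v\|$.

If $\|T(w)\|>\frac12$, then $\|I-T(w)\|\le3\|T(w)\|\le3K\|v\|$. By (3.2), $\|(I-T(w))v\|\ge\|v\|/\kappa$. Hence $\eta\ge(2\sigma/\kappa-3K\|g_0\|)\|v\|$.

In both cases $\eta\ge(\sigma/\kappa-3K\|g_0\|)\|v\|$, and (3.3) follows from (3.1). For $\sigma>\hat\sigma$, stationarity forces $v=0$ and so $c=0$. At feasible points $\nabla\phi_\sigma=g_0$, which vanishes exactly at KKT points. The last assertion is immediate from (3.2). ∎

Every quantity in (3.3) is unchanged when $c$ is replaced by $Mc$ for any nonsingular matrix $M$.

### 3.3. Examples

Two of the three control problems solved by Estrin et al. (2020) have quadratic constraints. In the Burgers problem the control enters linearly. If its coefficient matrix has full row rank, Theorem 4 applies to every compact set. In the inverse Poisson problem the constraint is bilinear, and the theorem applies to compact sets on which the diffusion coefficient is positive before and after the Newton step.

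For the orthogonality constraint $X^TX=I$, the Newton step replaces each singular value $s$ of $X$ by $(s+1/s)/2\ge1$. The theorem therefore applies to every compact set of matrices with full column rank.

## 4. Properties of reliable terms

### 4.1. The differential is a point evaluation

For $q\in\Pi_k^r$, let $\hat q$ be the homogeneous polynomial of degree $k$ on $\mathbb R^{1+r}$ with $\hat q(1,u)=q(u)$. Define

$$
e_{y,\tau}(q)=y^T\hat q(\tau),\qquad
\Sigma=\{e_{y,\tau}:\ 0\ne y\in\mathbb R^m,\ 0\ne\tau\in\mathbb R^{1+r}\}.
$$

An element of $\Sigma$ evaluates one combination of the components of $q$ at one point, possibly at infinity.

**Lemma 5 (Point evaluation).** Let $F$ be an invariant term of order $k$ on $\mathbb R^n$ that is reliable in degree $k+1$. Suppose $r\ge m$ and $n\ge2r+m$. Let $p\in\mathcal U_k^r$, and let $\ell$ be the restriction of $dF(p)$ to $\Pi_k^r$. If $\ell$ does not vanish on $\mathcal H_k^r$, then $\ell\in\Sigma$.

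*Proof.* Suppose $\ell\notin\Sigma$. We construct a regular constraint for which the origin is infeasible and stationary.

Put $s=m+r$, and let $X$ be the compact set of pairs of unit vectors $(y,\tau)$. A dimension count (Appendix A.1) gives $q_1,\dots,q_s\in\ker\ell$ such that

$$
\min_{(y,\tau)\in X}\ \sum_{i=1}^s e_{y,\tau}(q_i)^2>0. \tag{4.1}
$$

Choose $B\in\mathcal H_k^r$ with $\ell(B)=1$. Denote the first $r$ variables by $u$ and the next $s$ by $z$. For $\epsilon>0$, scalars $\beta_i$, and $Q\in\mathcal H_{k+1}^r$, consider

$$
c(u,z)=p(u)+Q(u)+\epsilon\sum_{i=1}^s z_i\,\tilde q_i(u),\qquad \tilde q_i=q_i+\beta_iB .
$$

This constraint has degree at most $k+1$. Because $Q$ and $z_iB$ are homogeneous of degree $k+1$, the polynomial $p_\epsilon=j_0^kc$ does not depend on $Q$ or the $\beta_i$. It lies in $\mathcal U_k^n$ and tends to $p$ as $\epsilon\to0$.

Let $\ell_\epsilon=dF(p_\epsilon)$. For small $\epsilon$ we have $\ell_\epsilon(B)\neq0$, and we set

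$$
\beta_i=-\ell_\epsilon(q_i)/\ell_\epsilon(B).
$$

These numbers tend to zero with $\epsilon$. We may therefore fix $\epsilon$ so that the minimum in (4.1), with $\tilde q_i$ in place of $q_i$, is some $\mu>0$.

By (2.1), $\partial_{z_i}\Psi(0)=\epsilon\,\ell_\epsilon(\tilde q_i)=0$. Also, $\partial_{u_a}\Psi(0)$ equals $\ell_\epsilon(\partial_aQ)$ plus a number independent of $Q$. Lemma 3 supplies $Q$ for which these derivatives vanish too. The remaining variables do not occur in $c$. Hence $\nabla\Psi(0)=0$, while $c(0)=p(0)\ne0$.

It remains to check regularity. Given $u$, put $\tau=(1,u)/\|(1,u)\|$. For any unit vector $y$, the $z$-components of $Ay$ give

$$
\|Ay\|^2\ge\epsilon^2\sum_i\big(y^T\tilde q_i(u)\big)^2
=\epsilon^2(1+\|u\|^2)^k\sum_i e_{y,\tau}(\tilde q_i)^2\ge\epsilon^2\mu .
$$

Thus $c$ is regular, which contradicts reliability. ∎

### 4.2. Uniqueness of Fletcher's term

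Conditions (A1)–(A4) allow many first-order terms, since the normalized residuals and the angles between constraint gradients can be combined in many ways. Reliability removes this freedom.

**Theorem 6 (Uniqueness).** Let $n\ge3m$, and let $F$ be an invariant term of order one that satisfies (A4). Then $F$ is reliable in degree two if and only if

$$
\Psi=h\big(c^T(A^TA)^{-1}c\big)
$$

for a function $h$, independent of $c$, with $h'>0$ on $(0,\infty)$.

*Proof.* Sufficiency follows from Theorem 4. For necessity, (A4) allows us to restrict $F$ to $\mathbb R^m$, because an affine constraint involves only $m$ variables after a rotation. Write $p\in\mathcal U:=\mathcal U_1^m$ as $p(u)=b+A^Tu$, with $b\ne0$ and $A$ nonsingular. Let $y=y(p)$ be the gradient of $F$ with respect to $b$. We proceed in three steps.

*Step 1: the differential.* The constraint $p$ is itself regular, and for it $\nabla\Psi(0)=Ay$. Hence $y\ne0$. We claim that for some $t\in\mathbb R^m$,

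$$
dF(p)[q]=y^Tq(t)\qquad\text{for all }q\in\Pi_1^m. \tag{4.2}
$$

If $dF(p)$ vanishes on $\mathcal H_1^m$, take $t=0$. Otherwise Lemma 5 gives $dF(p)=e_{y',\tau}$ with $\tau=(\tau_0,t')$. Testing on constants shows that $y=\tau_0y'$. Thus $\tau_0\ne0$, and we take $t=t'/\tau_0$.

Differentiating (A3) and (A4) and using (4.2), we obtain

$$
y_i\,p_i(t)=0\ \text{ for all }i,\qquad (Ay)^T\Omega t=0\ \text{ for all skew-symmetric }\Omega. \tag{4.3}
$$

The second relation implies $t=-\alpha Ay$ for a scalar $\alpha$. Let $I$ be the support of $y$, and let $A_I$ contain the corresponding columns of $A$. The first relation becomes

$$
\alpha\,y_I=w^I,\qquad\text{where } w^I:=(A_I^TA_I)^{-1}b_I. \tag{4.4}
$$

*Step 2: all constraints participate.* Fix $I$ maximal under inclusion among the supports that occur on $\mathcal U$. By maximality, the nonempty set $O$ on which $y$ has support $I$ is open. Let $V$ be the open dense subset of $\mathcal U$ on which no entry of $w^I$ is zero.

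On $O\cap V$, (4.4) shows that $y$ is a multiple of $w^I$ extended by zeros. This persists at limit points in $V$, and there $y\neq0$ forces its support to be $I$. Hence $O\cap V$ is nonempty, open, and closed in $V$.

In the coordinates $(A,w^I,(b_i)_{i\notin I})$, the components of $V$ are distinguished by the signs of $\det A$ and of the entries of $w^I$. Sign changes of the constraints and reflections of $u$ permute these components transitively. They preserve $O$ by (A3) and (A4). Therefore $V\subset O$.

Suppose some $i$ lies outside $I$. Then $y_i=0$ on $V$, and by continuity on $\mathcal U$. With $b$ equal to $s$ times the $i$th coordinate vector, $F$ is then constant for $s>0$. Letting $s\to0$ contradicts (A1) and (A2). Thus $I=\{1,\dots,m\}$.

*Step 3: full invariance.* By (4.3), $p(t)=0$ on $V$. So (4.2) gives $dF(p)[Mp]=0$ for every $m\times m$ matrix $M$, first on $V$ and then on $\mathcal U$ by continuity. The function $M\mapsto F(Mp)$ is therefore locally constant on the nonsingular matrices. By (A3), it is constant.

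Taking $M=A^{-T}$ shows that $F(p)$ depends only on $v=A^{-T}b$. Combining (A4) with $M=\Theta^T$ shows that it depends only on $\|v\|^2=\psi$, say $F=h(\psi)$. Since $y\ne0$, the derivative $h'$ never vanishes on $(0,\infty)$. It is positive because $h$ is continuous, $h(0)=0$, and $h>0$ elsewhere. ∎

For example, Theorem 6 rules out row normalization when $m\ge2$. An explicit failure is

$$
c_1=2-u+z_1-uz_2,\qquad c_2=2+u+z_2+uz_1 .
$$

The Jacobian with respect to $z$ has both singular values equal to $\sqrt{1+u^2}$, so $c$ is regular. Yet the infeasible origin is stationary for

$$
\sum_i\frac{c_i^2}{\|\nabla c_i\|^2}
=\frac{c_1^2}{1+u^2+(1+z_2)^2}+\frac{c_2^2}{1+u^2+(1+z_1)^2}.
$$

## 5. Constraints of higher degree

### 5.1. One counterexample for each odd degree

For one constraint of odd degree, a single polynomial defeats every term of lower order.

**Proposition 7.** Let $n=m=1$, let $d\ge3$ be odd, and define the polynomial

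$$
c(x)=\sum_{i=0}^\infty2^{-i-1}(x+i)^d .
$$

Then $c$ is regular. For every invariant term of order less than $d$, the function $\Psi$ has an infeasible stationary point in $(0,1)$. If $\Psi(x)\to\infty$ as $x\to\infty$, it also has an infeasible local minimizer.

*Proof.* The derivative $c'$ is a positive polynomial in one variable, so it is bounded away from zero. Also $c>0$ on $[0,\infty)$. Shifting the index gives

$$
c(x+1)=2c(x)-x^d .
$$

Hence $j_1^kc=2j_0^kc$ for $k<d$, and $\Psi(1)=\Psi(0)$ by (A3). Rolle's theorem gives the stationary point. If $b>1$ and $\Psi(b)>\Psi(1)$, the minimum of $\Psi$ over $[0,b]$ is attained at an interior point. ∎

For $d=3$ the polynomial is $x^3+3x^2+9x+13$. The triple $(c,c',c'')$ equals $(13,9,6)$ at $0$ and $(26,18,12)$ at $1$.

### 5.2. A bound in every dimension

**Proposition 8.** Let $n\ge m$. No invariant term of order $k$ on $\mathbb R^n$ is reliable in degree $k+2$ if $k$ is odd, or in degree $k+3$ if $k$ is even.

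*Proof.* Let $j\ge1$ be the largest integer such that $dF(p)$ is nonzero on $\mathcal H_j^n$ for some $p\in\mathcal U_k^n$. Such an integer exists. Otherwise, with $p^+=p-p(0)$, the positive number

$$
F(p(0)+sp^+)=F(p(0)/s+p^+)
$$

would be independent of $s>0$, whereas it tends to zero as $s\to\infty$.

Thus $F$ has order $j$, and we may take $p\in\mathcal U_j^n$. By (2.1) and Lemma 3, there is $Q\in\mathcal H_{j+1}^n$ such that the origin is stationary for the constraint $p+Q$.

Let $2l+1$ be the smallest odd integer that is at least $j+2$. Let $M$ be the $m\times n$ Jacobian of $p$ at the origin, and set

$$
c(x)=p(x)+Q(x)+\gamma\|x\|^{2l}Mx .
$$

The added term does not change $j_0^{j+1}c$, so the origin remains infeasible and stationary.

For a unit vector $y$, put $a=M^Ty$. There is a constant $C$, independent of $y$ and $\gamma>0$, such that

$$
a^TA(x)y\ge\|a\|^2\Big(1-C(\|x\|+\|x\|^j)+\gamma\|x\|^{2l}\Big).
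$$

Here we discarded the nonnegative term $2l\gamma\|x\|^{2l-2}(a^Tx)^2$. Because $2l>j$, the factor in large parentheses is at least $\frac12$ for all $x$ once $\gamma$ is large. Then $\sigma_{\min}(A(x))\ge\frac12\sigma_{\min}(M^T)$, so $c$ is regular. Its degree $2l+1$ is within the stated bound. ∎

### 5.3. The sharp bound

Neither proposition covers a term of order $d-1$ when $d$ is even. That case needs a different argument: for $m=1$ there is a nonsmooth formula of this order with no infeasible local minimizers (Appendix A.2).

Lemma 5 indicates what goes wrong for smooth formulas. Scale invariance gives $dF(p)[p]=0$, so for $m=1$ the evaluation point is a root of the Taylor polynomial. A polynomial of degree at least two can be deformed until that root becomes multiple. We show that the differential of $F$ would become unbounded along the way.

**Lemma 9 (Order reduction).** Let $F$ be an invariant term of order $k\ge2$ on $\mathbb R^n$ that is reliable in degree $k+1$. If $r\ge m+1$ and $n\ge2r+m$, then the restriction of $F$ to $\mathbb R^r$ has order $k-1$.

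*Proof.* We work with the restriction. Let $O$ be the open set of $p\in\mathcal U_k^r$ at which $dF(p)$ is nonzero on $\mathcal H_k^r$. Since $k\ge2$, adding an element of $\mathcal H_k^r$ does not leave $\mathcal U_k^r$. It therefore suffices to prove that $O$ is empty.

The set $\Sigma$ is the cone of nonzero tensors $y\otimes\tau^{\otimes k}$, a smooth embedded submanifold of the dual of $\Pi_k^r$. Its tangent space at $\ell=e_{y,\tau}$ consists of the functionals

$$
q\mapsto\dot y^T\hat q(\tau)+y^TD\hat q(\tau)\dot\tau .
$$

Let $N_\ell\subset\Pi_k^r$ be the annihilator of this space. It depends smoothly on $\ell$, and it contains every $q$ with $\hat q(\tau)=0$ and $D\hat q(\tau)=0$.

By Lemma 5, $dF$ maps $O$ into $\Sigma$. The range of the Hessian $d^2F(p)$ thus lies in the tangent space at $dF(p)$. By symmetry of the Hessian,

$$
d^2F(p)[q,\cdot\,]=0\qquad\text{for }p\in O,\ q\in N_{dF(p)}. \tag{5.1}
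$$

Now suppose $p\in O$, and write $\ell=dF(p)=e_{y,\tau}$ with $\tau=(\tau_0,t)$. We have $t\ne0$ because $\ell$ is nonzero on $\mathcal H_k^r$.

As $r>m$, the Jacobian $Dp(0)$ has a nonzero null vector. Choose a linear hyperplane $W\subset\mathbb R^r$ containing neither that vector nor $t$. Then $Dp(0)$ maps $W$ onto $\mathbb R^m$. Let $\pi$ be the projection of $\mathbb R^{1+r}$ onto $\mathbb R\times W$ along $\tau$, and define $q\in\Pi_k^r$ by

$$
\hat q=\hat p\circ\pi .
$$

Since $\pi\tau=0$ and $\hat p$ is homogeneous of degree $k\ge2$, both $\hat q$ and its derivative vanish at $\tau$. Hence $q\in N_\ell$. Also $q=p$ on $W$, so $q$ and all $p+sq$ with $s\ge0$ belong to $\mathcal U_k^r$.

We claim that $\ell(s):=dF(p+sq)$ equals $\ell$ for all $s\ge0$. The set of such $s$ is closed and contains zero. Near any of its points we have $p+sq\in O$, and (5.1) gives local constants $C_1,C_2$ with

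$$
\|\ell'(s)\|=\|d^2F(p+sq)[q,\cdot\,]\|\le C_1\operatorname{dist}(q,N_{\ell(s)})\le C_2\|\ell(s)-\ell\| .
$$

Gronwall's inequality shows that the set is also open in $[0,\infty)$, which proves the claim.

Finally, (A3) makes $dF$ homogeneous of degree $-1$. Therefore

$$
dF(q+p/s)=s\,dF(p+sq)=s\,\ell .
$$

As $s\to\infty$, the left side converges to $dF(q)$ while the right side is unbounded. This contradiction shows that $O$ is empty. ∎

**Theorem 10 (The quadratic case is the only exception).** Let $n\ge7m+4$ and $1\le k<d$. An invariant term of order $k$ on $\mathbb R^n$ that is reliable in degree $d$ exists if and only if $(k,d)=(1,2)$.

*Proof.* Theorem 4 gives existence for $(k,d)=(1,2)$. Suppose $d\ge3$ and $F$ is reliable in degree $d$. Regard $F$ as a term of order $d-1$. By Lemma 9 with $r=3m+2$, its restriction to $\mathbb R^{3m+2}$ has order $d-2$.

If $d=3$, this restriction has order one and is reliable in degree three, contrary to Proposition 8.

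If $d\ge4$, apply Lemma 9 to the restriction, now with $r=m+1$. We obtain a term of order $d-3$ on $\mathbb R^{m+1}$ that is reliable in degree $d$. This also contradicts Proposition 8. ∎

## 6. Discussion and concluding remarks

The cubic example of Estrin et al. (2020) has the smallest possible degree, and the failure it illustrates cannot be cured by a better scale-invariant formula in first and second derivatives. For quadratic constraints satisfying the hypotheses of Theorem 4, one can take $\rho=0$ and keep both invariance and the guarantee of feasibility.

For general constraints, a global guarantee needs information from outside the current point. One simple choice is to fix a reference point $x_0$ and penalize

$$
c(x)^T\big(A(x_0)^TA(x_0)\big)^{-1}c(x).
$$

This term is scale invariant and has no infeasible stationary point where LICQ holds. Its cost is dependence on $x_0$.

Several questions remain open. The counterexamples behind Theorems 6 and 10 are stationary points and need not be local minimizers. We obtain minimizers only in Proposition 7. In particular, we do not know whether a smooth term of order $d-1$ can have only saddles and maximizers as its infeasible stationary points when $d\ge4$ is even.

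We make no claim that the dimensions $3m$ and $7m+4$ are the smallest possible. Finally, we have not decided whether reliable terms exist when $k\ge d\ge3$. There the derivatives determine $c$, so a fixed normalization can be computed if $F$ may also depend on $x$. Definition 1 excludes that dependence.

## Appendix A. Technical details

### A.1. Proof of (4.1)

Let $L=\ker\ell$ and $N=\dim L$. For $(y,\tau)\in X$, the functional $e_{y,\tau}$ does not vanish on $L$. Otherwise it would be a nonzero multiple of $\ell$, and $\ell$ would lie in $\Sigma$. Hence

$$
Z=\{(y,\tau,q_1,\dots,q_s)\in X\times L^s:\ e_{y,\tau}(q_i)=0\text{ for all }i\}
$$

is a vector bundle of rank $s(N-1)$ over $X$. Since $\dim X=m+r-1=s-1$, we have $\dim Z=sN-1<\dim L^s$. By Sard's theorem, the projection of $Z$ to $L^s$ misses some $(q_1,\dots,q_s)$. For this choice the sum in (4.1) is positive on the compact set $X$. ∎

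### A.2. A nonsmooth formula for even degree

Let $m=1$, let $d$ be even, and let $c\in\Pi_d^n$ be regular, with homogeneous part $Q$ of degree $d$. Then $j_x^{d-1}c\,(t)=c(x+t)-Q(t)$. The distance to the zero set of this Taylor polynomial is

$$
\delta(x)=\inf\{\|t\|:\ c(x+t)=Q(t)\}\in[0,\infty].
$$

It is scale invariant and uses $d-1$ derivatives. For $d=2$ it equals $\sqrt\psi$. We show that it has no infeasible local minimizer.

Suppose $0<\delta(x)<\infty$, and let $t$ attain the infimum. LICQ makes $c$ an open map near $x+t$. As $\theta\uparrow1$, there are therefore points $x_\theta\to x$ with $c(x_\theta+\theta t)=Q(\theta t)$. They satisfy $\delta(x_\theta)\le\theta\,\delta(x)<\delta(x)$.

A point with $\delta(x)=\infty$ is not a local minimizer either, because $\delta$ is finite on a dense set. If $Q=0$, this follows from feasibility. If $Q\ne0$, the part of $j_x^{d-1}c$ of degree $d-1$ is a nonconstant affine function of $x$. It is nonzero on a dense set, and there the Taylor polynomial has odd degree and hence a real zero.
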